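\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\dn}{\partial_\nu}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{\bf A Short Proof of the Exact Controllability\\ for a Refined Stochastic Wave Equation}
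\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\"u and Zhang proved the exact controllability of a refined stochastic wave equation with one boundary control and two controls acting everywhere in the diffusion terms. Their theorem assumes a pseudoconvexity condition, and its control time depends on a lower order coefficient. We give a shorter proof, which uses no weighted identity for stochastic operators. Martingale representation splits the adjoint state into solutions of the deterministic wave equation, one for each starting time. When each of them is estimated with its own Carleman weight, the noise becomes a lower order term. Under the same pseudoconvexity and regularity assumptions, the proof gives a control time which is independent of the lower order coefficients.
\end{abstract}

\noindent{\bf Key Words}. Exact controllability, stochastic wave equation, martingale representation, Carleman estimate, observability estimate.

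\medskip

\noindent{\bf AMS subject classifications}. Primary, 93B05; Secondary, 60H15, 93B07.

\section{Introduction}

Fix a time $T>0$, a bounded domain $G\subset\R^n$ whose boundary $\Gamma$ is of class $C^2$, and a part $\Gamma_0$ of $\Gamma$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $\Sigma_0=(0,T)\times\Gamma_0$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\F=\{\cF_t\}_{t\ge0}$ be its augmented natural filtration. We write $\cL y=\sum_{j,k}(a^{jk}y_{x_j})_{x_k}$. The assumptions on $\Gamma_0$ and on the coefficients are listed in Section~\ref{s-main}.

We study the control system
\begin{equation}\label{sys}
\begin{cases}
dy=(\hat y+a_6f)\,dt+(a_4y+f)\,dW(t)&\text{in }Q,\\
d\hat y-\cL y\,dt=(a_1\cdot\nabla y+a_2y+a_5g)\,dt+(a_3y+g)\,dW(t)&\text{in }Q,\\
y=\chi_{\Sigma_0}h&\text{on }\Sigma,\\
y(0)=y_0,\quad \hat y(0)=\hat y_0&\text{in }G,
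\end{cases}
\end{equation}
with state $(y,\hat y)$ and controls
\begin{equation}\label{controls}
(f,g,h)\in L^2_\F(0,T;L^2(G))\times L^2_\F(0,T;H^{-1}(G))\times L^2_\F(0,T;L^2(\Gamma_0)).
\end{equation}
For $a_6=0$ this is the refined stochastic wave equation of L\"u and Zhang \cite{LZ}. The terms $a_5g$ and $a_6f$ describe side effects of the diffusion controls on the drift. The second one is suggested in \cite[Remark 1.1]{LZ}, and we keep it because it costs nothing in our proof.

\begin{definition}
We say that \eqref{sys} is exactly controllable at time $T$ if controls \eqref{controls} can steer every $(y_0,\hat y_0)\in L^2(G)\times H^{-1}(G)$ to every target $(y_1,\hat y_1)\in L^2_{\cF_T}(\Omega;L^2(G)\times H^{-1}(G))$, in the sense that $(y(T),\hat y(T))=(y_1,\hat y_1)$.
\end{definition}

The following works are the closest to ours.
\begin{itemize}
\item L\"u and Zhang \cite[Theorem 2.2]{LZ} obtain exact controllability for $a_6=0$. They pass through a controlled backward equation and derive a pointwise weighted identity for stochastic hyperbolic-like operators. The It\^o corrections in this identity have the same order as its positive terms, and the control time grows with the size of $a_5$.

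\item Liao and L\"u \cite{LL} treat $\cL=\Delta$ and $a_1=0$, with both side effects, in a time independent of the lower order coefficients. They use the same identity, together with a cut-off function and a weight built from iterated exponentials.

\item Li, Liao and L\"u \cite{LLL} replace the boundary control by an internal one and reach the deterministic control time. They start from a deterministic Carleman estimate and transfer it by means of a time-discrete optimal control problem.

\item L\"u and Wang \cite{LW} turn samplewise controls into adapted ones by predictable projection and martingale representation, with an application to internally controlled waves. In their abstract system the control operators are bounded, and the diffusion control does not enter the drift.
\end{itemize}

Like \cite{LLL,LW}, we reduce the problem to a deterministic one. The adjoint state is its mean plus a stochastic integral $\int\bu^s\,dW(s)$, where $\bu^s$ solves an ordinary wave equation started at time $s$, with the diffusion coefficient as initial datum. By the It\^o isometry, it is enough to have a deterministic Carleman estimate with a \emph{small} constant in front of the initial datum. Since the waves $\bu^s$ are estimated separately, the weight may depend on $s$. We make it very convex in time just after $s$, and then let the correction level off at a large height. The convexity gives a gain on the short initial interval, and the height gives a gain afterwards. This is Proposition~\ref{p-carl}, the new ingredient of the paper. It\^o's formula is needed only for the unweighted energy.

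The other ingredients are known. The duality argument is that of \cite{Lions}, and reading a backward equation forward in time is an idea from \cite{Peng} and \cite[Section 5]{LZ}. The uncorrected weight and the integrations by parts in Lemma~\ref{l-id} are classical (see \cite{FYZ}). Adding convexity to a weight where a gain is needed is familiar from elliptic unique continuation \cite{KT}. Estimating a stochastic convolution through deterministic estimates for its integrand is a standard device (see, e.g., \cite{BM}).

Section~\ref{s-main} states the results. Section~\ref{s-back} contains the splitting and the notion of solution, and Section~\ref{s-red} the duality argument. The deterministic estimate is proved in Section~\ref{s-carl} and the observability estimate in Section~\ref{s-obs}. Section~\ref{s-proof} completes the proofs, and Section~\ref{s-com} collects a few comments.

\section{Main results}\label{s-main}

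For a Banach space $V$, the spaces $L^2_\F(0,T;V)$ and $L^\infty_\F(0,T;V)$ consist of the progressively measurable $V$-valued processes which are, respectively, square integrable and essentially bounded on $(0,T)\times\Omega$. The outward unit normal of $\Gamma$ is $\nu$, and $\dn$ is the normal derivative.

We assume that $A=(a^{jk})\in C^3(\overline G;\R^{n\times n})$ is symmetric and uniformly positive definite, and we write $|\xi|_A^2=A\xi\cdot\xi$. The lower order coefficients satisfy
\begin{equation}\label{coef}
\begin{gathered}
a_1\in L^\infty_\F(0,T;W^{1,\infty}(G;\R^n)),\qquad a_5\in L^\infty_\F(0,T;W^{1,\infty}(G)),\\
a_2,a_3,a_4,a_6\in L^\infty_\F(0,T;L^\infty(G)).
\end{gathered}
\end{equation}
To a function $\vp\in C^2(\overline G)$ we attach a vector field, a quadratic form and a part of the boundary:
\begin{equation}\label{geom}
X=A\nabla\vp,\qquad
\cP(\xi)=\sum_{j,k,l=1}^n\big(2a^{jl}X^k_{x_l}-a^{jk}_{x_l}X^l\big)\xi_j\xi_k,\qquad
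\Gamma_0=\{x\in\Gamma\mid X\cdot\nu>0\}.
\end{equation}

\begin{condition}\label{cond}
On $\overline G$ one has $|\nabla\vp|_A^2\ge4\vp>0$, and $\cP(\xi)\ge4|\xi|_A^2$ for all $\xi\in\R^n$.
\end{condition}

This is the pseudoconvexity condition of \cite{LZ}, normalized as in \cite{LLL}. Indeed, if a positive $\vp$ has no critical point in $\overline G$ and $\cP(\xi)\ge\mu_0|\xi|_A^2$ for some $\mu_0>0$, then a large multiple of $\vp$ satisfies Condition~\ref{cond} and defines the same $\Gamma_0$.

\begin{theorem}\label{t-main}
Assume \eqref{coef} and Condition~\ref{cond}, and let $\Gamma_0$ be given by \eqref{geom}. Then \eqref{sys} is exactly controllable at every time
$T>T_0:=2\max_{\overline G}\sqrt\vp$.
\end{theorem}

The theorem of L\"u and Zhang is the following special case.

\begin{corollary}[{\cite[Theorem 2.2]{LZ}}]\label{c-LZ}
Assume \eqref{coef} and $a_6=0$. Let $\vp\in C^2(\overline G)$ be positive, let $\Gamma_0$ be given by \eqref{geom}, and put $R_1=\max_{\overline G}\sqrt\vp$. Suppose that, for some $\mu_0,c_0,c_1>0$,
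\begin{gather*}
\cP(\xi)\ge\mu_0|\xi|_A^2,\qquad |\nabla\vp|_A^2\ge4R_1^2,\qquad T>2R_1,\qquad \mu_0-4c_1-c_0>\sqrt{R_1},\\
\Big(\frac{2R_1}{T}\Big)^2<c_1<\min\Big\{\frac{2R_1}{T},\,1,\,\frac1{16|a_5|^4_{L^\infty_\F(0,T;L^\infty(G))}}\Big\}.
\end{gather*}
Then \eqref{sys} is exactly controllable at time $T$.
\end{corollary}

\begin{remark}
For $\cL=\Delta$ one may take $\vp=|x-x_0|^2$ with $x_0\notin\overline G$. Then $\Gamma_0=\{(x-x_0)\cdot\nu>0\}$, and $T_0=2\max_{\overline G}|x-x_0|$ is the time given by the deterministic multiplier method \cite{Lions}. It does not exceed the threshold in \cite[Theorem 2.1]{LL}. We do not claim that $T_0$ is the minimal time.
\end{remark}

Below, $C$ is a positive constant which may depend on $T$, $G$, $\vp$ and the coefficients, but never on the parameters $s$, $N$, $\la$ introduced later. Dependence on $N$ or $\la$ is shown by subscripts.

\section{Forward and backward stochastic wave equations}\label{s-back}

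Let $H=H_0^1(G)\times L^2(G)$, with $|(u,\hat u)|_H^2=\int_G(|\nabla u|_A^2+\hat u^2)\,dx$. The operator $\cA(u,\hat u)=(\hat u,\cL u)$, with domain $D(\cA)=(H^2(G)\cap H_0^1(G))\times H_0^1(G)$, generates a unitary group $S(t)$ on $H$. For $s\in[0,T)$, consider the deterministic equation
\begin{equation}\label{det}
u_{tt}-\cL u=F\ \text{ in }(s,T)\times G,\qquad u=0\ \text{ on }(s,T)\times\Gamma,
\end{equation}
and write $\bu=(u,u_t)$. Its solutions are always taken with $\bu(s)\in H$ and $F\in L^2((s,T)\times G)$. They satisfy the classical trace estimate (see \cite{LLT})
\begin{equation}\label{trace}
\int_s^T\!\!\int_\Gamma|\dn u|^2\,d\Gamma dt\le C\Big(|\bu(s)|_H^2+\int_s^T|F|_{L^2(G)}^2dt\Big).
\end{equation}

Given $\bz_0\in H$, $F\in L^2_\F(0,T;L^2(G))$ and $\sigma\in L^2_\F(0,T;H)$, define $\bz=(z,\hat z)$ by
\begin{equation}\label{mild}
\bz(t)=S(t)\bz_0+\int_0^tS(t-r)(0,F(r))\,dr+\int_0^tS(t-s)\sigma(s)\,dW(s).
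\end{equation}
We call the data \emph{regular} if $\bz_0\in D(\cA)$, $F\in L^2_\F(0,T;H_0^1(G))$ and $\sigma\in L^2_\F(0,T;D(\cA))$. Regular data are dense.

\begin{lemma}\label{l-split}
For regular data, there is a process $s\mapsto F^s$ in $L^2_\F(0,T;L^2(0,T;H_0^1(G)))$, with $F^s(t)=0$ for $t<s$, such that
\begin{equation}\label{split}
F=\E F+\int_0^TF^s\,dW(s),\qquad
\bz(t)=\bar\bu(t)+\int_0^t\bu^s(t)\,dW(s)\ \text{ in }D(\cA),\quad t\in[0,T].
\end{equation}
Here $\bar\bu$ solves \eqref{det} on $(0,T)$ with initial datum $\bz_0$ and source $\E F$. For a.e.\ $(s,\omega)$, $\bu^s$ solves \eqref{det} on $(s,T)$ with initial datum $\sigma(s)$ and source $F^s$.
\end{lemma}

\begin{proof}
View $F$ as a square integrable $\cF_T$-measurable random variable in the Hilbert space $L^2(0,T;H_0^1(G))$. The martingale representation theorem, applied to its coordinates in an orthonormal basis, gives the first formula. For rational $r$, the restriction of $F$ to $(0,r)$ is $\cF_r$-measurable. Since the integrand is unique, $F^s$ vanishes on $(0,r)$ for a.e.\ $(s,\omega)$ with $s>r$. Hence $F^s$ vanishes on $(0,s)$.

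Insert the first formula into \eqref{mild}. Bounded linear operators commute with stochastic integrals, so
\[
\bz(t)=\bar\bu(t)+\int_0^t\Big[S(t-s)\sigma(s)+\int_s^tS(t-r)(0,F^s(r))\,dr\Big]dW(s).
\]
The bracket is $\bu^s(t)$, by Duhamel's formula.
\end{proof}

If $K$ is a deterministic bounded operator from $D(\cA)$ to a Hilbert space, the It\^o isometry gives
\begin{equation}\label{iso}
\E|K\bz(t)|^2=|K\bar\bu(t)|^2+\E\int_0^t|K\bu^s(t)|^2ds.
\end{equation}
In the same way, $\E|\theta F|^2_{L^2(Q)}=|\theta\,\E F|^2_{L^2(Q)}+\E\int_0^T|\theta F^s|^2_{L^2(Q)}ds$ for every $\theta\in L^\infty(Q)$.

To \emph{sum} a quadratic estimate for \eqref{det} will mean to write it for $\bu^s$, apply $\E\int_0^T\cdots ds$, and add the same estimate for $\bar\bu$. By \eqref{iso} and Fubini's theorem, the terms change as follows:
\begin{equation}\label{rule}
\begin{gathered}
\int_s^T|K(t)\bu(t)|^2dt\ \longmapsto\ \E\int_0^T|K(t)\bz(t)|^2dt,\qquad
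|\bu(T)|_H^2\ \longmapsto\ \E|\bz(T)|_H^2,\\
\int_s^T|\theta F|_{L^2(G)}^2dt\ \longmapsto\ \E\int_0^T|\theta F|_{L^2(G)}^2dt,\\
|K(s)\bu(s)|^2\ \longmapsto\ |K(0)\bz_0|^2+\E\int_0^T|K(s)\sigma(s)|^2ds.
\end{gathered}
\end{equation}
For example, summing \eqref{trace} yields
\begin{equation}\label{strace}
\E\int_\Sigma|\dn z|^2\,d\Gamma dt\le C\Big(|\bz_0|_H^2+\E\int_0^T\big(|F|_{L^2(G)}^2+|\sigma|_H^2\big)dt\Big).
\end{equation}
By density, this defines $\dn z\in L^2_\F(0,T;L^2(\Gamma))$ for all data in \eqref{mild}.

For $\tau\in(0,T]$, the adjoint equation of \eqref{sys} is
\begin{equation}\label{adj}
\begin{cases}
dz=\hat z\,dt+Z\,dW(t),\qquad d\hat z-\cL z\,dt=F\,dt+\widehat Z\,dW(t)&\text{in }(0,\tau)\times G,\\
F=-\dv(za_1)+a_2z+a_3Z-a_4\widehat Z&\text{in }(0,\tau)\times G,\\
z=0&\text{on }(0,\tau)\times\Gamma,\\
(z(\tau),\hat z(\tau))=(z^\tau,\hat z^\tau)\in L^2_{\cF_\tau}(\Omega;H).
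\end{cases}
\end{equation}
Put $\bz=(z,\hat z)$ and $\sigma=(Z,\widehat Z)$. By \eqref{coef}, $F$ is a uniformly bounded linear function of $(\bz,\sigma)\in H\times H$ with values in $L^2(G)$. The standard theorem on backward evolution equations with Lipschitz drift \cite{HP} therefore gives a unique mild solution $(\bz,\sigma)$, with
\begin{equation}\label{bsde}
\sup_{t\le\tau}\E|\bz(t)|_H^2+\E\int_0^\tau|\sigma|_H^2dt\le C\,\E|(z^\tau,\hat z^\tau)|_H^2.
\end{equation}
As $S(t)$ is a group and $\cF_0$ is trivial, $\bz$ satisfies \eqref{mild} on $[0,\tau]$ with a deterministic $\bz_0=\bz(0)$.

Solutions of \eqref{sys} are defined by transposition. The state at time $\tau$ is the element $(y(\tau),\hat y(\tau))$ of $L^2_{\cF_\tau}(\Omega;L^2(G)\times H^{-1}(G))$ such that, for all final data in \eqref{adj},
\begin{equation}\label{transp}
\begin{aligned}
&\E\langle\hat y(\tau),z^\tau\rangle-\E\langle y(\tau),\hat z^\tau\rangle-\langle\hat y_0,z(0)\rangle+\langle y_0,\hat z(0)\rangle\\
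&\qquad=\E\int_0^\tau\Big(\langle g,a_5z+Z\rangle-\langle f,a_6\hat z+\widehat Z\rangle-\int_{\Gamma_0}h\,\dn z\,d\Gamma\Big)dt.
\end{aligned}
\end{equation}
The brackets denote the $L^2(G)$ product or the duality between $H^{-1}(G)$ and $H_0^1(G)$. This element exists and is unique by \eqref{strace}, \eqref{bsde} and the Riesz theorem.

\begin{remark}
For $a_6=0$, \eqref{transp} is the defining identity of \cite[Definition 4.2]{LZ}, where the letter $Z$ stands for our $a_5z+Z$. Continuity of the state in $\tau$ plays no role below. We follow \cite{LZ} in writing $\dn z$ instead of the conormal derivative $|\nu|_A^2\dn z$. The two conventions differ by multiplying $h$ by $|\nu|_A^2$, which does not affect controllability.
\end{remark}

\section{A reduction to an observability estimate}\label{s-red}

For a solution of \eqref{adj} with $\tau=T$, put
\[
Y=(a_5z+Z,\ a_6\hat z+\widehat Z),\qquad
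\cO=\E\int_0^T|Y|_H^2\,dt+\E\int_{\Sigma_0}|\dn z|^2\,d\Gamma dt.
\]

\begin{proposition}\label{p-dual}
Suppose that all solutions of \eqref{adj} with $\tau=T$ satisfy
\begin{equation}\label{obs}
\sup_{t\in[0,T]}\E|\bz(t)|_H^2\le C\,\cO.
\end{equation}
Then \eqref{sys} is exactly controllable at time $T$.
\end{proposition}

\begin{proof}
Fix an initial state $(y_0,\hat y_0)$ and a target $(y_1,\hat y_1)$. By \eqref{obs}, the map
\[
(Y,\dn z|_{\Sigma_0})\longmapsto \E\langle\hat y_1,z^T\rangle-\E\langle y_1,\hat z^T\rangle-\langle\hat y_0,z(0)\rangle+\langle y_0,\hat z(0)\rangle
\]
is a well-defined bounded linear functional on a subspace of $L^2_\F(0,T;H\times L^2(\Gamma_0))$. By the Hahn--Banach and Riesz theorems, it equals the right side of \eqref{transp}, with $\tau=T$, for some triple \eqref{controls}. Since $(z^T,\hat z^T)$ is arbitrary, these controls give $(y(T),\hat y(T))=(y_1,\hat y_1)$.
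\end{proof}

\section{A Carleman estimate for the deterministic wave equation}\label{s-carl}

Assume Condition~\ref{cond} and $T>T_0$. Choose $c\in(T_0^2/T^2,1)$ and $\mu\in(4c,4)$. Then, on $\overline G$,
\begin{equation}\label{strict}
\cP(\xi)>\mu|\xi|_A^2\quad(\xi\ne0),\qquad |\nabla\vp|_A^2>4c\vp,\qquad 0<\vp<cT^2/4.
\end{equation}
From now on we use only \eqref{strict} and the inequality $X\cdot\nu\le0$ on $\Gamma\setminus\Gamma_0$.

We may therefore assume that $\vp$ is smooth, keeping $\Gamma_0$ fixed. Indeed, take $\vp_j\in C^\infty(\overline G)$ tending to $\vp$ in $C^2(\overline G)$. By smoothing and scaling a defining function of $G$, take also $d\in C^\infty(\overline G)$ with $A\nabla d\cdot\nu\ge1$ on $\Gamma$. Let $\epsilon_j=\max_\Gamma|A\nabla(\vp_j-\vp)\cdot\nu|$. Replacing $\vp$ by $\vp_j-\epsilon_jd$ does not increase $X\cdot\nu$, and preserves \eqref{strict} for large $j$.

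For $\la\ge1$ put
\[
\psi(t,x)=\vp(x)-c(t-T/2)^2,\qquad\theta=e^{\la\psi}.
\]
Since $\psi_t^2=4c(\vp-\psi)$, \eqref{strict} provides a $\delta>0$ such that
\begin{equation}\label{delta}
\psi(0,\cdot)=\psi(T,\cdot)\le-\delta,\qquad \psi_t^2\le|\nabla\vp|_A^2\ \text{ wherever }\psi\ge-\delta.
\end{equation}

We first carry out the usual multiplier computation, leaving the time dependence of the weight free.

\begin{lemma}\label{l-id}
Let $\ell(t,x)=\la\vp(x)+\ell_0(t)$, where $\ell_0$ is smooth, and let $\rho=\rho(t)$ be smooth. Let $u$ solve \eqref{det} with $\bu(s)\in D(\cA)$ and $F\in C([s,T];H_0^1(G))$. Put $v=e^\ell u$ and $q=\ell_t^2-\la^2|\nabla\vp|_A^2$. Then
\begin{equation}\label{id}
\frac d{dt}\int_GB\,dx+\int_G(D+R)\,dx\le\int_Ge^{2\ell}F^2dx+\la\int_\Gamma(X\cdot\nu)|\nabla v|_A^2\,d\Gamma,
\end{equation}
where
\begin{align*}
B&=-\ell_t\big(v_t^2+|\nabla v|_A^2+qv^2\big)+2\la v_tX\cdot\nabla v+(\la\dv X-\ell_{tt}+\rho)vv_t,\\
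D&=2\ell_{tt}\big(v_t^2+\ell_t^2v^2\big)+\la\cP(\nabla v)+\la^3\cP(\nabla\vp)v^2+\rho\big(|\nabla v|_A^2-v_t^2+qv^2\big),\\
R&=(\ell_{ttt}-\rho_t)vv_t+\la vA\nabla v\cdot\nabla\dv X-\rho^2v^2.
\end{align*}
\end{lemma}

\begin{proof}
Conjugating \eqref{det} by $e^\ell$ gives $e^\ell F+\rho v=I_1+I_2$, where
\[
I_1=v_{tt}-\cL v+qv,\qquad I_2=-(2\ell_tv_t+\ell_{tt}v)+\la(2X\cdot\nabla v+v\dv X)+\rho v.
\]
Hence $I_1I_2\le\frac14(I_1+I_2)^2\le e^{2\ell}F^2+\rho^2v^2$. We multiply $I_1$ by each of the three parts of $I_2$ and integrate by parts, using $v=v_t=0$ on $\Gamma$:
\begin{align*}
-\int_GI_1(2\ell_tv_t+\ell_{tt}v)
&=-\frac d{dt}\int_G\big[\ell_t(v_t^2+|\nabla v|_A^2+qv^2)+\ell_{tt}vv_t\big]\\
&\quad+\int_G\big[2\ell_{tt}(v_t^2+\ell_t^2v^2)+\ell_{ttt}vv_t\big],\\
\int_GI_1(2X\cdot\nabla v+v\dv X)
&=\frac d{dt}\int_Gv_t(2X\cdot\nabla v+v\dv X)-\int_\Gamma(X\cdot\nu)|\nabla v|_A^2\\
&\quad+\int_G\big[\cP(\nabla v)+\la^2\cP(\nabla\vp)v^2+vA\nabla v\cdot\nabla\dv X\big],\\
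\int_GI_1\rho v
&=\frac d{dt}\int_G\rho vv_t+\int_G\big[\rho(|\nabla v|_A^2-v_t^2+qv^2)-\rho_tvv_t\big].
\end{align*}
The first formula uses $q_t=2\ell_t\ell_{tt}$. The second uses $X\cdot\nabla|\nabla\vp|_A^2=\cP(\nabla\vp)$, which follows from \eqref{geom}, and Rellich's identity for $v\in H^2(G)\cap H_0^1(G)$:
\[
-2\int_G\cL v\,X\cdot\nabla v=\int_G\big[\cP(\nabla v)-|\nabla v|_A^2\dv X\big]-\int_\Gamma(X\cdot\nu)|\nabla v|_A^2.
\]
The latter results from two integrations by parts, since $\nabla v$ is parallel to $\nu$ on $\Gamma$. Adding the three formulas, the second multiplied by $\la$, gives \eqref{id}.
\end{proof}

For $N\ge1$, $\la\ge1$ and $t\in[0,T]$, define an equivalent Hilbert norm on $H$ by
\[
\|(u,\hat u)\|_t^2=\int_G\theta(t,x)^2\big(N^2\hat u^2+|\nabla u|_A^2+\la^2u^2\big)dx.
\]
The point of the next estimate is the factor $1/N$ in front of the initial datum.

\begin{proposition}\label{p-carl}
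For every $N\ge1$ there is a $\la_N$ such that, for all $\la\ge\la_N$, all $s\in[0,T)$ and all solutions of \eqref{det},
\begin{equation}\label{carl}
\begin{aligned}
\int_s^T\|\bu(t)\|_t^2\,dt
&\le\frac CN\Big[\|\bu(s)\|_s^2+\int_s^T\big(|\theta F|_{L^2(G)}^2+|\bu|_H^2\big)dt+|\bu(T)|_H^2\Big]\\
&\quad+C_{N,\la}\int_s^T\!\!\int_{\Gamma_0}|\dn u|^2\,d\Gamma dt.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{trace} and density, we may take $u$ as in Lemma~\ref{l-id}. For any function $w$ write $\cE(w)=w_t^2+|\nabla w|_A^2+\la^2w^2$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\la\to\infty$ with $N$ fixed, and are uniform in $s$, $t$, $x$ and $u$.

\medskip
{\bf Step 1. The weight.} Let $\eta>0$ be a small number, to be fixed in Step 2 independently of $N$. Choose a smooth function $\beta$ on $[0,\infty)$ such that
\[
\beta(r)=N^3r^2\ \text{ on }[0,1],\qquad\beta'\ge0,\qquad\beta''\ge-\eta,\qquad\beta\text{ is constant for large }r.
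\]
For this it suffices to let $\beta'$ return to zero slowly enough. Fix $m\in(4c,\mu)$, and put
\[
\alpha=|\psi_t(s)|\le cT,\qquad\kappa=\frac{\alpha^2}{c^2T^2+\max_{\overline G}|\nabla\vp|_A^2}.
\]
We apply Lemma~\ref{l-id} with
\[
\ell=\la\psi+\beta(r),\qquad\rho=\la\big(\kappa\beta''(r)-m\big),\qquad\text{where } r=\sqrt\la\,(t-s).
\]
Then $\ell_t=\la(\psi_t+o(1))$ and $\ell_{tt}=\la(\beta''-2c)$, while $\ell_{ttt}$ and $\rho_t$ are $O(\la^{3/2})$. In particular, for large $\la$,
\begin{equation}\label{equiv}
\theta\le e^\ell\le C_N\theta,\qquad C^{-1}e^{2\ell}\cE(u)\le\cE(v)\le Ce^{2\ell}\cE(u),\qquad R=o(\la)\cE(v).
\end{equation}

\medskip
{\bf Step 2. The interior terms.} Where $\beta''(r)\ne0$ we have $t-s=o(1)$, and so $\psi_t^2=\alpha^2+o(1)$. Therefore
\[
\la^{-1}(D+R)=D_0+\beta''D_1+o(1)\cE(v),
\]
where
\begin{align*}
D_0&=(m-4c)v_t^2+\cP(\nabla v)-m|\nabla v|_A^2+\la^2\big[\cP(\nabla\vp)+m|\nabla\vp|_A^2-(m+4c)\psi_t^2\big]v^2,\\
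D_1&=(2-\kappa)v_t^2+\kappa|\nabla v|_A^2+\la^2\big[(2+\kappa)\alpha^2-\kappa|\nabla\vp|_A^2\big]v^2.
\end{align*}
Where $\psi\ge-\delta$, the bracket in $D_0$ is at least $(\mu-4c)|\nabla\vp|_A^2$, by \eqref{strict} and \eqref{delta}. Elsewhere this bracket is bounded and $v^2\le C_Ne^{-2\la\delta}u^2$. Moreover, $\kappa\le1$ and the bracket in $D_1$ is at least $\alpha^2$. Thus there is a $\gamma>0$, independent of $s$, $N$, $\la$ and $\eta$, such that
\[
D_0\ge\gamma\,\cE(v)-C_N\la^2e^{-2\la\delta}u^2,\qquad
\gamma\big(v_t^2+\alpha^2\cE(v)\big)\le D_1\le\gamma^{-1}\cE(v).
\]
Fix $\eta=\gamma^2/2$. For large $\la$ we obtain
\begin{equation}\label{low1}
\la^{-1}(D+R)+C_N\la^2e^{-2\la\delta}u^2\ge\frac\gamma4\cE(v)+2\gamma N^3\chi_{\{r\le1\}}\big(v_t^2+\alpha^2\cE(v)\big).
\end{equation}

The right side of \eqref{low1} is at least $C^{-1}\theta^2\big[N^3u_t^2+(1+N^3\alpha^2)\cE(u)\big]$. For $r\le1$ this follows from \eqref{equiv} and
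\[
\theta^2u_t^2\le(v_t-\ell_tv)^2\le2v_t^2+2\big(\alpha^2+o(1)\big)\cE(v).
\]
For $r>1$ it follows from \eqref{equiv} and $e^{2\ell}\ge e^{2N^3}\theta^2\ge N^3\theta^2$. Since $1+N\alpha\le CN$ and $1+N\alpha\le2(1+N^3\alpha^2)$, we conclude that
\begin{equation}\label{low2}
(1+N\alpha)\|\bu(t)\|_t^2\le\frac C\la\int_G(D+R)\,dx+C_N\la^2e^{-2\la\delta}|\bu(t)|_H^2.
\end{equation}

\medskip
{\bf Step 3. The boundary terms.} At $t=s$ we have $\beta=\beta'=0$. Hence $|\ell_t|=\la\alpha$ and $v_t=\theta u_t+\ell_tv$ there, so that
\[
\la^{-1}|B(s)|\le C\theta^2\big[(\alpha+o(1))\cE(u)+|u_t|\,\cE(u)^{1/2}\big].
\]
Since $|u_t|\,\cE(u)^{1/2}\le N^{-1}\big(N^2u_t^2+\cE(u)\big)$, we get, for large $\la$,
\begin{equation}\label{Bs}
\frac1\la\int_G|B(s)|\,dx\le\frac CN(1+N\alpha)\|\bu(s)\|_s^2.
\end{equation}
At $t=T$, \eqref{delta} gives $\la^{-1}\int_G|B(T)|\,dx\le C_N\la^2e^{-2\la\delta}|\bu(T)|_H^2$. On $\Gamma$ we have $|\nabla v|_A^2=e^{2\ell}|\nu|_A^2|\dn u|^2$, and $X\cdot\nu\le0$ outside $\Gamma_0$.

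Now integrate \eqref{id} over $(s,T)$, insert these bounds and \eqref{low2}, and divide by $1+N\alpha$:
\begin{align*}
\int_s^T\|\bu\|_t^2\,dt
&\le\frac CN\|\bu(s)\|_s^2+\frac{C_N}\la\int_s^T|\theta F|_{L^2(G)}^2dt\\
&\quad+C_N\la^2e^{-2\la\delta}\Big(\int_s^T|\bu|_H^2dt+|\bu(T)|_H^2\Big)+C_{N,\la}\int_s^T\!\!\int_{\Gamma_0}|\dn u|^2\,d\Gamma dt.
\end{align*}
For large $\la$, both $C_N/\la$ and $C_N\la^2e^{-2\la\delta}$ are below $1/N$. This proves \eqref{carl}.
\end{proof}

\section{Observability estimate for the adjoint equation}\label{s-obs}

\begin{theorem}\label{t-obs}
Under the assumptions of Theorem~\ref{t-main}, the estimate \eqref{obs} holds for every $T>T_0$.
\end{theorem}

\begin{proof}
Let $(\bz,\sigma)$ solve \eqref{adj} with $\tau=T$. Given $N\ge1$, choose $\la\ge\la_N$ so large that $\|\cdot\|_0\le|\cdot|_H$, which is possible by \eqref{delta}. Put
\[
J=\E\int_0^T\|\bz(t)\|_t^2\,dt,\qquad M=\sup_{t\in[0,T]}\E|\bz(t)|_H^2.
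\]
Both are finite. Since $\sigma=Y-(a_5z,a_6\hat z)$, the formula for $F$ in \eqref{adj} and the bounds \eqref{coef} give
\begin{equation}\label{lot}
\|\sigma\|_t^2+|\theta F|_{L^2(G)}^2\le C\big(\|\bz\|_t^2+\|Y\|_t^2\big),\qquad
|\sigma|_H^2+|F|_{L^2(G)}^2\le C\big(|\bz|_H^2+|Y|_H^2\big),
\end{equation}
with $C$ independent of $N$ and $\la$.

\medskip
{\bf Step 1.} Sum \eqref{carl} according to \eqref{rule}. For regular data in \eqref{mild}, this yields
\[
J\le\frac CN\Big[\|\bz(0)\|_0^2+\E\int_0^T\big(\|\sigma\|_t^2+|\theta F|_{L^2(G)}^2\big)dt+M\Big]+C_{N,\la}\,\E\int_{\Sigma_0}|\dn z|^2\,d\Gamma dt.
\]
By \eqref{strace} and density, the inequality holds for all data, and so for our solution. The first bound in \eqref{lot} then gives
\begin{equation}\label{J}
J\le\frac CN(J+M)+C_{N,\la}\,\cO.
\end{equation}

\medskip
{\bf Step 2.} By \eqref{mild}, $S(-t)\bz(t)$ is an $H$-valued It\^o process with the same norm as $\bz(t)$. It\^o's formula and the second bound in \eqref{lot} show that, for a.e.\ $t$,
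\[
\Big|\frac d{dt}\E|\bz|_H^2\Big|=\Big|\E\big(2\langle\hat z,F\rangle+|\sigma|_H^2\big)\Big|\le C\,\E\big(|\bz|_H^2+|Y|_H^2\big).
\]
Gronwall's inequality, used in both time directions, gives $M\le C(\E|\bz(t)|_H^2+\cO)$ for every $t\in[0,T]$. On the interval where $c(t-T/2)^2\le\min_{\overline G}\vp$, we have $\theta\ge1$ and hence $|\cdot|_H\le\|\cdot\|_t$. Averaging over this interval, we get
\begin{equation}\label{M}
M\le C(J+\cO).
\end{equation}

\medskip
{\bf Step 3.} By \eqref{J} and \eqref{M}, $J\le CN^{-1}J+C_{N,\la}\cO$. Fix $N\ge2C$, and the corresponding $\la$. Then $J\le2C_{N,\la}\cO$, and \eqref{M} gives \eqref{obs}.
\end{proof}

\section{Proofs of the main results}\label{s-proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Combine Theorem~\ref{t-obs} with Proposition~\ref{p-dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c-LZ}]
The function $\tilde\vp=\vp/c_1$ defines the same set $\Gamma_0$ as $\vp$. Its quadratic form is $\cP/c_1$, and $\mu_0/c_1>4$. Since $c_1<1$, we also have $|\nabla\tilde\vp|_A^2\ge4R_1^2/c_1^2\ge4\tilde\vp>0$. Thus $\tilde\vp$ satisfies Condition~\ref{cond}. Finally, $2\max_{\overline G}\sqrt{\tilde\vp}=2R_1/\sqrt{c_1}<T$. So Theorem~\ref{t-main} applies with $\tilde\vp$.
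\end{proof}

\section{Further comments}\label{s-com}

\begin{itemize}
\item {\bf The role of the correction $\beta$.} Without it, Lemma~\ref{l-id} gives a Carleman estimate in which the initial datum carries a constant of order one. After summation, the diffusion can then be absorbed only when $a_5$ and $a_6$ are small. The scale $\la^{-1/2}$ is the one on which a bounded correction contributes to $\ell_{tt}$ at the same order as $\la\psi$. The correction costs a factor $C_N$ in front of the source, and the usual gain $1/\la$ pays for it.

\item {\bf Limits of the argument.} Lemma~\ref{l-split} needs a Brownian filtration and a deterministic principal part. The controls $f$ and $g$ act on all of $G$, which cannot be avoided in general \cite[Theorem 2.3]{LZ}. Our proof does not address the questions raised in \cite[Section 9]{LZ}: null controllability with the boundary control alone, controllability under the geometric control condition, and controls $g$ with values in $L^2(G)$.
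\end{itemize}

\end{document}
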